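\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}

\begin{document}
\title{The Message--Key Region of Covert AWGN Channels under Average Error Probability, to Logarithmic Accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study covert communication over Additive White Gaussian Noise channels with a fixed average error probability $\epsilon\in(0,1)$, a fixed Kullback-Leibler constraint $\delta>0$, and an eavesdropper whose noise is no stronger than the receiver's. We determine the achievable pairs of message and key lengths up to additive terms logarithmic in the message length. The result holds for every blocklength and every key length once the message length exceeds a constant. The converse allows unlimited private randomness at the encoder, while the matching codes use none. In particular, when the two noise levels are equal, a key of $k\to\infty$ nats supports $(1+o(1))\min\{\Lambda\sqrt n,\,k^2/(4\ln k)\}$ covert nats in $n$ channel uses. The constant $\Lambda$ solves a scalar equation and lies strictly between the capacity bounds of Bouette, Luzzi and Bloch. The main step of the converse combines the Gaussian inequalities of Ehrhard and Borell to show that a random input is essentially no easier to hide than a fixed codeword of the same reliability.
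\end{abstract}

\section{Introduction}

In covert communication, a transmitter must reach a receiver while an eavesdropper remains unable to tell whether anything was sent. Over an additive white Gaussian noise (AWGN) channel, $n$ channel uses carry a number of covert nats of order $\sqrt n$~\cite{bash}. The constant in this square root law, called the covert capacity, is known for vanishing error probability~\cite{wwz,bloch}. Under a fixed \emph{maximal} error probability, second-order terms have been obtained for discrete channels~\cite{tb,zzl} and for Gaussian channels~\cite{lwz}.

A fixed \emph{average} error probability $\epsilon$ behaves differently. Tahmasbi and Bloch~\cite[Appendix A]{tb} observed that the transmitter then gains by giving up on some messages and sending the all-zero word, as it does under an average power constraint~\cite[Theorem 77]{polyanskiy}. Building on this idea, Bouette, Luzzi and Bloch~\cite{blb} considered a receiver and an eavesdropper who share the same AWGN channel. They proved that the covert capacity $L_{\epsilon,\delta}$ under a Kullback-Leibler (KL) constraint $\delta$ satisfies
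\begin{equation}\label{eq:blb}
\frac{\sqrt\delta}{\sqrt{1-\epsilon}}\le L_{\epsilon,\delta}\le\frac{\sqrt\delta}{1-\epsilon}.
\end{equation}
Their lower bound uses a secret key of $O(n)$ nats, and their upper bound does not involve the key.

Less is known about the key than about the message. For discrete channels with vanishing error probability, the key length is understood on the scale $\sqrt n$~\cite{bloch,bsw}; this scale shows no cost at all when the two channels are equal. For Gaussian channels, sufficient key lengths appear in~\cite{blw,yu}. The second-order analysis of~\cite{tb} explicitly leaves out the key, and that of~\cite{lwz} takes it arbitrarily long. These two analyses also define codes with deterministic encoders. When the key is counted this is a real restriction, since private randomness costs nothing and could conceivably replace part of the key.

Our main contribution is to replace \eqref{eq:blb} by matching bounds on the whole message--key region, for any eavesdropper that is no noisier than the receiver. For a message of $m$ nats, with $m$ above a constant, the bounds differ by $O(\ln m)$ nats in each coordinate, uniformly in the blocklength and the key length. The converse covers all randomized encoders. We deduce the covert capacity for every key budget and the minimal key length up to $o(\sqrt m)$ below capacity. For equal channels we also find how the speed of convergence to capacity depends on the key. We do not treat a noisier eavesdropper, and we do not make the lower threshold on $m$ explicit.

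The codes are the BPSK codes with added all-zero words of~\cite{blb}, analyzed more sharply. Most of the new work is in the converse. Its reduction to one dimension starts from Ehrhard's rearrangement of a log-convex density~\cite{ehrhard}, an idea that we take from the work of Gozlan, Madiman, Roberto and Samson on Talagrand's convolution conjecture~\cite{gmrs}.

Section~\ref{sec:notation} fixes the notation, and Section~\ref{sec:model} gives the model and the results. Sections~\ref{sec:converse} and~\ref{sec:achievability} prove the converse and the achievability bound. The lemmas and corollaries are proved in the Appendix.

\section{Notation}\label{sec:notation}

Logarithms are natural, $u^+=\max\{u,0\}$, and $D(\cdot\|\cdot)$ is the KL divergence. The letter $G$ denotes a standard normal variable, with density $\phi$, distribution function $\Phi$ and tail $Q=1-\Phi$. We set
\[
\Psi(z)=\E(G-z)^+=\phi(z)-zQ(z),
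\]
so that $\Psi'=-Q$ and $\Psi(z)\sim\phi(z)/z^2$ as $z\to\infty$. The standard Gaussian measure on $\R^n$ is $\gamma$, and $Z$ is a vector with law $\gamma$, independent of the channel input. For $x\in\R^n$ and a probability measure $\nu$ on $\R^n$, let
\[
\lambda_x(y)=e^{\langle x,y\rangle-\|x\|^2/2},\qquad \lambda_\nu(y)=\int\lambda_x(y)\,\nu(\dd x).
\]
Thus $\lambda_\nu$ is the density of $X+Z$ with respect to $\gamma$ when $X\sim\nu$.

The positive constants $c,C$ may change from line to line. They depend only on the parameters $\epsilon,\delta,\rho$ introduced below and, within a lemma, on the constant $c_0$ of that lemma. The same applies to the threshold implicit in ``for large $m$''.

\section{System Model and Main Results}\label{sec:model}

Fix $\epsilon\in(0,1)$, $\delta>0$ and $\rho\in(0,1]$. For an input $X\in\R^n$, the receiver and the eavesdropper observe, respectively,
\begin{equation}\label{eq:channel}
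Y=\rho X+Z',\qquad V=X+Z,
\end{equation}
where $Z$ and $Z'$ have law $\gamma$. After rescaling, this describes any pair of AWGN channels in which the eavesdropper's noise variance is $\rho^2$ times the receiver's. The joint law of $(Z,Z')$ plays no role, so $\rho=1$ is the model of~\cite{blb}.

The message $W$ is uniform on a set of size $M$. The key $S$ is independent of $W$, uniform on a set of size at most $K$, and unknown to the eavesdropper. A \emph{randomized} encoder draws $X$ from a distribution that depends on $(W,S)$, and it is \emph{deterministic} if all these distributions are point masses. The decoder computes $\hat W$ from $(Y,S)$. The code is public, and we call it an $(n,M,K,\epsilon,\delta)$-code if
\[
P_e^{\mathrm{avg}}=\P[\hat W\ne W]\le\epsilon\qquad\text{and}\qquad D(P_V\|\gamma)\le\delta .
\]
Throughout, we write
\[
m=\ln M,\qquad k=\ln K,\qquad \ell=m+k .
\]
Let $M^*(n,K)$ be the largest $M$, and $K^*(n,M)$ the smallest $K$, for which such a code exists. For $\rho=1$ and deterministic encoders, the quantity in \eqref{eq:blb} is $L_{\epsilon,\delta}=\liminf_n n^{-1/2}\sup_K\ln M^*(n,K)$.

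For $p\in[0,1]$ and $t,\mu,v\ge0$, define
\begin{align}
d(p,t)&=D\big((1-p)\cN(0,1)+p\,\cN(t,1)\,\big\|\,\cN(0,1)\big),\\
\Delta_n(p,\mu,v)&=d\Big(p,\frac{\mu^2}{\sqrt{2n}}\Big)+p\,v\,\Psi(v-\mu).
\end{align}
Let $\cR_n$ be the set of pairs $(m,\ell)$ of positive numbers for which there are $p\in(0,1]$ and $\mu>0$ with
\begin{equation}\label{eq:region}
p\,\Phi\big(\rho\mu-\sqrt{2m}\big)\ge1-\epsilon\qquad\text{and}\qquad\Delta_n\big(p,\mu,\sqrt{2\ell}\big)\le\delta .
\end{equation}
In our codes, $p$ is the fraction of nonzero codewords and $\mu$ is their norm. The first term of $\Delta_n$ is the divergence seen by an energy detector. The second is the additional divergence caused by having only $e^{\ell}$ codewords.

The following two propositions are our main results. Both hold for all $n,K\ge1$ and all $M$ with $m\ge m_0$, where $m_0$ depends only on $(\epsilon,\delta,\rho)$.

\begin{proposition}\label{prop:converse}
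If an $(n,M,K,\epsilon,\delta)$-code exists, with a possibly randomized encoder, then
\[
(m-5\ln m,\ \ell+4\ln m)\in\cR_n .
\]
\end{proposition}

\begin{proposition}\label{prop:achievability}
An $(n,M,K,\epsilon,\delta)$-code with a deterministic encoder exists whenever
\[
(m+5\ln m,\ \ell-\ln m)\in\cR_n .
\]
\end{proposition}

In particular, private randomness moves the region by at most $O(\ln m)$ nats, and the corollaries below hold for either class of encoders. To state them, let $\Lambda>0$ be the unique solution of
\begin{equation}\label{eq:Lambda}
d\big(1-\epsilon,\sqrt2\,\Lambda\big)=\delta .
\end{equation}
Lemma~\ref{lem:d} shows that $\Lambda$ exists and that $\sqrt{\delta/(1-\epsilon)}<\Lambda<\sqrt\delta/(1-\epsilon)$.

\begin{corollary}\label{cor:capacity}
If $k_n=\ln K_n\to\infty$, then
\[
\ln M^*(n,K_n)=(1+o(1))\times
\begin{cases}
\min\Big\{\Lambda\sqrt n,\ \dfrac{k_n^2}{4\ln k_n}\Big\},&\rho=1,\\[8pt]
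\min\Big\{\rho^2\Lambda\sqrt n,\ \dfrac{\rho^2k_n}{1-\rho^2}\Big\},&\rho<1.
\end{cases}
\]
If $K_n$ is bounded, then so is $M^*(n,K_n)$.
\end{corollary}

For $\rho=1$, a key of $\kappa n^{1/4}\sqrt{\ln n}$ nats with $\kappa>0$ therefore yields the covert capacity $\min\{\Lambda,\kappa^2\}$. An unrestricted key yields $L_{\epsilon,\delta}=\Lambda$, so neither bound in \eqref{eq:blb} is tight.

\begin{corollary}\label{cor:key}
Let $M=M_n\to\infty$ with $m/(\rho^2\sqrt n)\to r\in[0,\Lambda)$, and let $p_r=\max\{p\le1:d(p,\sqrt2\,r)\le\delta\}$. Then
\begin{equation}\label{eq:key}
\ln K^*(n,M)=\Big(\frac1{\rho^2}-1\Big)m+\frac{\sqrt{2m\ln m}}{\rho}+\frac{\sqrt{2m}}{\rho^2}\,\Phi^{-1}\Big(\frac{1-\epsilon}{p_r}\Big)+o(\sqrt m).
\end{equation}
\end{corollary}

We have $p_r=1$ exactly when $r\le\sqrt\delta$. Up to that throughput, the all-zero words are not needed to attain \eqref{eq:key}. Beyond it, the coefficient of the third term increases, and it diverges as $r\uparrow\Lambda$.

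\begin{corollary}\label{cor:gap}
Let $\rho=1$ and $\ln K_n\sim\kappa n^{1/4}\sqrt{\ln n}$ with $\kappa>\sqrt\Lambda$. Put $\alpha=\frac12\big(\kappa/\sqrt\Lambda-\sqrt\Lambda/\kappa\big)$. Then
\[
\Lambda\sqrt n-\ln M^*(n,K_n)=n^{\frac12-\frac14\min\{\alpha^2,1\}+o(1)} .
\]
\end{corollary}

There are thus two thresholds on the key. Capacity is reached at $\kappa=\sqrt\Lambda$, but the exponent of the gap to capacity keeps decreasing until $\kappa=(1+\sqrt2)\sqrt\Lambda$.

\section{Proof of Proposition~\ref{prop:converse}}\label{sec:converse}

We first state four lemmas. The first three are also used for achievability. Let
\[
F_p(u)=\ln(1-p+pe^u),\qquad f_{p,t}(t')=\E\,F_p\big(t(G+t')-t^2/2\big).
\]
Since $F_p$ is convex with $0\le F_p'\le1$, the function $f_{p,t}$ is convex, nondecreasing and $t$-Lipschitz. By the definition of $d$,
\begin{equation}\label{eq:df}
d(p,t)=(1-p)f_{p,t}(0)+pf_{p,t}(t).
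\end{equation}

\begin{lemma}\label{lem:d}
The function $d$ is continuous, is convex in $p$, and vanishes when $pt=0$. It satisfies $0\le\partial_pd\le t^2$ and $p^2t\le\partial_td\le pt$, and the last two inequalities are strict if $0<p<1$ and $t>0$. Consequently, for $u\in(0,1]$,
\[
\tfrac12p^2t^2\le d(p,t)\le\tfrac12pt^2,\qquad d(up,t)\le u\,d(p,t),\qquad d(p,ut)\le u^{2p}d(p,t).
\]
\end{lemma}

The second lemma describes the energy detector. Let $\gamma_t$ be the centered Gaussian measure on $\R^n$ with covariance $(1+t\sqrt{2/n})I$, and put $h_{p,t}=1-p+p\,\dd\gamma_t/\dd\gamma$.

\begin{lemma}\label{lem:energy}
For $H\in[1,\infty]$, the expectation $\E\ln\min\{h_{p,t}(x+Z),H\}$ is a nondecreasing function of $\|x\|$. If $\|x\|^2=t'\sqrt{2n}$ and $t,t'\in[0,c_0]$, it differs from $f_{p,t}(t')$ by at most $C(n^{-1/2}+1/H)$.
\end{lemma}

The third lemma turns small violations of \eqref{eq:region} into small margins. From now on,
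\[
\tau=\frac{\ln m}{\sqrt m},\qquad\beta=\sqrt{2\ln m},
\]
so that $Q(\beta)\le1/m$.

\begin{lemma}\label{lem:margin}
Fix $c_0\ge1$. Let $p\in(0,1]$, $a\in\R$, $1\le\mu\le c_0\sqrt m$, $v\ge\sqrt m$, and
\begin{equation}\label{eq:eta}
\eta=c_0\Big(\frac1m+Q(a)\sqrt{\frac{\ln m}{m}}\Big).
\end{equation}
Suppose that $p\Phi(a)\ge1-\epsilon-\eta$ and $\Delta_n(p,\mu,v)\le\delta+\eta$. Then, for large $m$, we have $v\ge\mu+\frac12\sqrt{\ln m}$, and there is $p'\in(0,1]$ with
\[
p'\Phi(a+\tau)\ge1-\epsilon+\eta,\qquad\Delta_n(p',\mu-\tau,v)\le\delta-\eta .
\]
\end{lemma}

The fourth lemma is the heart of the converse. A fixed codeword of norm $\mu$ is detected by the receiver with probability at most $\Phi(\rho\mu-b)$ when the false alarm probability is $Q(b)$. The lemma says that any random input that is detected equally well has a log-likelihood ratio, at the eavesdropper, whose upper tail is essentially at least as heavy as that of the fixed codeword.

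\begin{lemma}\label{lem:extremal}
Let $X\sim\nu$ be any random vector in $\R^n$, let $b\ge0$ and $\mu\in\R$, and let $\cB$ be a Borel set with
\[
\gamma(\cB)\le Q(b),\qquad\P[\rho X+Z\in\cB]\ge\Phi(\rho\mu-b).
\]
Then, for all $v\ge b/\rho$ and $\theta\in\R$,
\[
\E\big(\ln\lambda_\nu(X+Z)-\theta\big)^+\ge v\,\Psi(v-\mu)-e^{\theta-v^2/2}.
\]
\end{lemma}

Now consider an $(n,M,K,\epsilon,\delta)$-code with $m$ large. We use twice the Donsker--Varadhan inequality: for any function $T$ bounded below by a positive constant,
\begin{equation}\label{eq:DV}
\E\ln T(V)\le\delta+\ln\int T\,\dd\gamma .
\end{equation}

\emph{Step 1: reliability.} Let $J=(W,S)$. For $j=(w,s)$, let $\cB_j$ be the set of outputs decoded as $w$ under the key $s$. These sets are disjoint for each key, so $\E\gamma(\cB_J)\le1/M$. Define $b$ by $Q(b)=m/M$. The usual bounds on $Q$ give
\begin{equation}\label{eq:b}
2m-4\ln m\le b^2\le2m .
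\end{equation}
If $\gamma(\cB_j)\le Q(b)$, the Neyman--Pearson lemma gives, as in~\cite{ppv},
\begin{equation}\label{eq:NP}
\P[\rho x+Z\in\cB_j]\le\Phi(\rho\|x\|-b)\qquad\text{for all }x\in\R^n.
\end{equation}

Let $\cA$ be the event $\rho\|X\|\ge b-\beta$, and put $p=\P[\cA]$ and $p_j=\P[\cA\mid J=j]$. Call $j$ \emph{good} if $\gamma(\cB_j)\le Q(b)$ and $p_j\ge1/m$. For good $j$, let $\nu_j$ be the law of $X$ given $J=j$ and $\cA$, and let $s_j=\P[Y\in\cB_j\mid J=j,\cA]<1$. For all other $j$, put $s_j=0$.

Each of the following three events has probability at most $1/m$:
\begin{itemize}
\item $\gamma(\cB_J)>Q(b)$, by Markov's inequality;
\item $\gamma(\cB_J)\le Q(b)$, $\cA$ fails and $\hat W=W$, by \eqref{eq:NP};
\item $\cA$ holds and $p_J<1/m$.
\end{itemize}
Hence $\E[p_Js_J]\ge1-\epsilon-3/m$. Put $A=\min\{\rho\|X\|-b,\beta\}$, which lies in $[-\beta,\beta]$ on $\cA$. By \eqref{eq:NP}, we also have $\E[p_Js_J]\le p\,\E[\Phi(A)\mid\cA]+1/m$. We can therefore define $a$ by
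\begin{equation}\label{eq:a}
p\,\Phi(a)=1-\epsilon-4/m,
\end{equation}
and this number satisfies
\begin{equation}\label{eq:a2}
\Phi(a)\le\E[\Phi(A)\mid\cA],\qquad\Phi(a)\le\frac{\E[p_Js_J]}{p},\qquad-C\le a\le\beta .
\end{equation}
Set $\mu=(b+a)/\rho$ and $t=\mu^2/\sqrt{2n}$.

\emph{Step 2: a crude bound on $m$.} Apply \eqref{eq:DV} to the density, with respect to $\gamma$, of the centered Gaussian measure with covariance $(1+P)I$, where $P=n^{-1/2}$. This gives
\[
\delta\ge\frac{P\,(\E\|X\|^2+n)}{2(1+P)}-\frac n2\ln(1+P)\ge\frac{\E\|X\|^2}{4\sqrt n}-\frac12 .
\]
Since $\E\|X\|^2\ge p(b-\beta)^2\ge cm$, we obtain $m\le C\sqrt n$, and hence $t\le C$.

\emph{Step 3: splitting the divergence.} Let $\bar h=\min\{h_{p,t},m\}$ and $\lambda=\dd P_V/\dd\gamma$. Take $T=\bar h+\lambda/m$, so that $\int T\,\dd\gamma\le1+1/m$. For good $j$ we have $\lambda\ge p_j\lambda_{\nu_j}/(MK)\ge\lambda_{\nu_j}/(mMK)$. Thus, with $\theta=\ell+3\ln m$,
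\[
\ln T\ge\ln\bar h+\Big(\ln\frac{\lambda}{m\bar h}\Big)^+\ge\ln\bar h+(\ln\lambda_{\nu_j}-\theta)^+ .
\]
We use this bound on the event that $\cA$ holds and $J=j$ is good, and the bound $T\ge\bar h$ elsewhere. Then \eqref{eq:DV} yields
\begin{equation}\label{eq:split}
\delta+\frac1m\ge\E\ln\bar h(V)+\sum_{j\text{ good}}\P[J=j]\,p_j\,\E\big[(\ln\lambda_{\nu_j}(V)-\theta)^+\,\big|\,J=j,\cA\big].
\end{equation}

\emph{Step 4: the energy term.} On $\cA$ we have $A\ge A^+-2\beta Q(A)$. The map $s\mapsto\Phi^{-1}(s)^+-2\beta(1-s)$ is convex and increasing on $(0,1)$. Jensen's inequality and \eqref{eq:a2} therefore give
\[
\E[A\mid\cA]\ge a-2\beta Q(a).
\]
Let $\tilde t=(b+A)^2/(\rho^2\sqrt{2n})$. On $\cA$ we have $\tilde t\le C$ and $\|X\|^2\ge\tilde t\sqrt{2n}$. Since $(b+A)^2\ge(b+a)^2+2(b+a)(A-a)$ and $(b+a)/\sqrt n\le C/\sqrt m$,
\[
\E[\tilde t\mid\cA]\ge t-C\beta Q(a)/\sqrt m .
\]
Apply Lemma~\ref{lem:energy} with $H=m$, taking $t'=\tilde t$ on $\cA$ and $t'=0$ off $\cA$. Then use the convexity, monotonicity and Lipschitz property of $f_{p,t}$, together with \eqref{eq:df}:
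\begin{equation}\label{eq:term1}
\E\ln\bar h(V)\ge(1-p)f_{p,t}(0)+p\,\E[f_{p,t}(\tilde t)\mid\cA]-\frac Cm\ge d(p,t)-C\Big(\frac1m+\frac{\beta Q(a)}{\sqrt m}\Big).
\end{equation}

\emph{Step 5: the key term.} Let $v=\max\{b/\rho,\sqrt{2(\ell+4\ln m)}\}$, so that $e^{\theta-v^2/2}\le1/m$. Define
\[
\omega(s)=\Psi\Big(v-\frac{b+\Phi^{-1}(s)}{\rho}\Big)\quad(0<s<1),\qquad\omega(0)=0 .
\]
By Lemma~\ref{lem:extremal}, the conditional expectation in \eqref{eq:split} is at least $v\,\omega(s_j)-1/m$.

The function $\omega$ is continuous and increasing on $[0,1)$, and we claim that it is convex. Write $s=\Phi(y)$ and $z=v-(b+y)/\rho$, so that $z\ge-y/\rho$. Then
\[
\omega'(s)=\frac{Q(z)}{\rho\,\phi(y)},\qquad\frac{\dd}{\dd y}\ln\omega'(\Phi(y))=\frac{\phi(z)}{\rho\,Q(z)}+y .
\]
The last expression is positive for $y\ge0$. For $y<0$ it is at least $-y/\rho^2+y\ge0$, because $\phi(z)/Q(z)\ge z$. This proves the claim.

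By Jensen's inequality with the weights $\P[J=j]p_j/p$, and by \eqref{eq:a2}, the sum in \eqref{eq:split} is at least
\begin{equation}\label{eq:term2}
v\,\E[p_J\,\omega(s_J)]-\frac1m\ge p\,v\,\omega(\Phi(a))-\frac1m=p\,v\,\Psi(v-\mu)-\frac1m .
\end{equation}

\emph{Step 6: conclusion.} By \eqref{eq:a} and \eqref{eq:split}--\eqref{eq:term2}, the hypotheses of Lemma~\ref{lem:margin} hold with some $c_0=c_0(\epsilon,\delta,\rho)$. The lemma first gives $v\ge\mu+\frac12\sqrt{\ln m}>b/\rho$, so $v=\sqrt{2(\ell+4\ln m)}$. It then gives $p'$ with $p'\Phi(a+\tau)\ge1-\epsilon$ and $\Delta_n(p',\mu-\tau,v)\le\delta$. By \eqref{eq:b},
\[
(b-2\tau)^2\ge2m-(4+4\sqrt2)\ln m\ge2(m-5\ln m).
\]
Hence $\rho(\mu-\tau)-\sqrt{2(m-5\ln m)}\ge a+\tau$. The pair $(p',\mu-\tau)$ thus satisfies \eqref{eq:region} at the point $(m-5\ln m,\ell+4\ln m)$, which proves Proposition~\ref{prop:converse}.

\section{Proof of Proposition~\ref{prop:achievability}}\label{sec:achievability}

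We draw $MK$ independent codewords. Each is zero with probability $1-p$, and is otherwise uniform on $\{\pm\mu/\sqrt n\}^n$. The decoder outputs the unique message whose codeword $x$, under the current key, satisfies $\lambda_{\rho x}(Y)>mM$. If there is no such unique message, it outputs an arbitrary one.

\begin{lemma}\label{lem:random}
Let $m\ge2$, $\mu^2/\sqrt{2n}\le c_0$ and $v=\sqrt{2(\ell-\ln m)}\ge\mu>0$. On average over the codebook,
\begin{align*}
\E\,D(P_V\|\gamma)&\le\Delta_n(p,\mu,v)+\frac1m+\frac C{\sqrt n},\\
\E\,P_e^{\mathrm{avg}}&\le1-p\,\Phi\Big(\frac{\rho\mu}2-\frac{m+\ln m}{\rho\mu}\Big)+\frac Cm .
\end{align*}
\end{lemma}

Let $b=\sqrt{2(m+5\ln m)}$ and $v=\sqrt{2(\ell-\ln m)}\ge\sqrt m$. By hypothesis, there are $p$ and $\mu$ such that $a=\rho\mu-b$ satisfies $p\Phi(a)\ge1-\epsilon$, and $\Delta_n(p,\mu,v)\le\delta$. If $a>\beta$, we decrease $\mu$ until $a=\beta$, which does not increase $\Delta_n$. In all cases we then have
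\[
p\ge1-\epsilon,\qquad-C\le a\le\beta,\qquad p\Phi(a)\ge1-\epsilon-1/m,\qquad\Delta_n(p,\mu,v)\le\delta .
\]
Lemma~\ref{lem:d} gives $\mu^2/\sqrt{2n}\le\sqrt{2\delta}/(1-\epsilon)$, and therefore $m\le C\sqrt n$. So for any norm at most $\mu$, the remainder terms in Lemma~\ref{lem:random} are at most $C_1/m$, with $C_1=C_1(\epsilon,\delta,\rho)$.

Apply Lemma~\ref{lem:margin} with $c_0=\max\{C_1+1,2/\rho\}$, and use the random code with parameters $p'$ and $\mu'=\mu-\tau$. Put $u=\rho\mu'$ and $y=a+\tau$. Then $u-y\ge b-2\tau$, and for large $m$,
\[
\frac{u^2}2-uy=\frac{(u-y)^2-y^2}2\ge m+\big(5-2\sqrt2-1-o(1)\big)\ln m\ge m+\ln m .
\]
This says that $u/2-(m+\ln m)/u\ge a+\tau$. Since $\eta\ge(C_1+1)/m$, Lemma~\ref{lem:random} gives
\[
\E\,D(P_V\|\gamma)\le\delta-\frac1m,\qquad\E\,P_e^{\mathrm{avg}}\le\epsilon-\frac1m .
\]

It remains to meet both constraints with a single codebook. By Markov's inequality, $D(P_V\|\gamma)\le\delta$ holds with probability at least $1/(\delta m)$. The error probability is an average of $K$ independent variables in $[0,1]$, one for each key. By Chebyshev's inequality, it exceeds $\epsilon$ with probability at most $m^2/(4K)$. Finally, Lemma~\ref{lem:margin} gives $v\ge\mu+\frac12\sqrt{\ln m}\ge b+1$, so
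\[
\ln K\ge\frac{v^2-b^2}2\ge b\ge\sqrt m .
\]
Thus $m^2/(4K)<1/(\delta m)$ for large $m$, and some codebook satisfies both constraints. This proves Proposition~\ref{prop:achievability}.

\appendix

\subsection{Three results from Gaussian analysis}

\begin{theorem}[Ehrhard~\cite{ehrhard}]\label{thm:ehrhard}
Let $\cB_1,\cB_2\subset\R^n$ be convex, with $\gamma(\cB_i)\ge\Phi(g_i)$ for some $g_1,g_2\in\R$. Then, for $s\in[0,1]$,
\[
\gamma\big(s\cB_1+(1-s)\cB_2\big)\ge\Phi\big(sg_1+(1-s)g_2\big).
\]
\end{theorem}

\begin{theorem}[Borell~\cite{borell}; see also~\cite{mn}]\label{thm:borell}
Let $\rho\in[0,1]$, let $Z,Z''$ be independent with law $\gamma$, and put $\tilde Z=\rho Z+\sqrt{1-\rho^2}Z''$. Let $G,\tilde G$ be jointly Gaussian standard variables with correlation $\rho$. If the Borel sets $\cB_1,\cB_2$ satisfy $\gamma(\cB_i)\le Q(b_i)$, then
\[
\P[Z\in\cB_1,\tilde Z\in\cB_2]\le\P[G\ge b_1,\tilde G\ge b_2].
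\]
\end{theorem}

\begin{theorem}[Mean central limit theorem~\cite{goldstein}]\label{thm:clt}
Let $\xi_1,\dots,\xi_n$ be i.i.d.\ with mean $0$ and variance $1$. Their sum can be coupled with $G$ so that $\E\big|n^{-1/2}\sum_i\xi_i-G\big|\le n^{-1/2}\,\E|\xi_1|^3$.
\end{theorem}

\subsection{Proof of Lemma~\ref{lem:d}}

Convexity in $p$ is the convexity of the KL divergence. Continuity and differentiation under the integral are justified by $|F_p(u)|\le|u|$ and the Gaussian tails. Let $\phi_t=\phi(\cdot-t)$, $q=(1-p)\phi+p\phi_t$ and $\pi=p\phi_t/q$. Since $\int q=1$, differentiating $d=\int q\ln(q/\phi)$ gives
\[
\partial_pd=f_{p,t}(t)-f_{p,t}(0)\in[0,t^2],\qquad\partial_td=p\,f_{p,t}'(t)=pt\int\pi\phi_t=t\int\pi^2q .
\]
As $0\le\pi\le1$ and $\int\pi q=p$, we have $p^2\le\int\pi^2q\le p$. Both inequalities are strict when $0<p<1$ and $t>0$. Integrating in $t$ gives the bounds on $d$, and convexity gives $d(up,t)\le u\,d(p,t)$. Finally, $t\,\partial_td\ge p^2t^2\ge2p\,d$, which integrates to the last claim.

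\subsection{Proof of Lemma~\ref{lem:energy}}

The function $h_{p,t}(y)$ is nondecreasing in $\|y\|$, and the noncentral chi-squared variable $\|x+Z\|^2$ is stochastically increasing in $\|x\|$. This proves the first claim.

Let $P=t\sqrt{2/n}$ and $B=(\|x+Z\|^2-n)/\sqrt{2n}$. Then
\[
\ln\frac{\dd\gamma_t}{\dd\gamma}(x+Z)=\frac{tB}{1+P}+\frac n2\Big(\frac P{1+P}-\ln(1+P)\Big)=\frac{tB}{1+P}-\frac{t^2}2+O(n^{-1/2}).
\]
By rotation invariance we may assume that the coordinates of $x$ are equal. Then $B$ is a normalized sum of i.i.d.\ variables with bounded third moments. Its mean is $t'$ and its variance is $1+2t'\sqrt{2/n}$. Theorem~\ref{thm:clt} gives a coupling with $\E|B-t'-G|\le Cn^{-1/2}$.

Since $\min\{F_p,\ln H\}$ is $1$-Lipschitz, the expectation in the lemma is within $Cn^{-1/2}$ of
\[
\E\min\big\{F_p\big(t(G+t')-t^2/2\big),\ln H\big\}.
\]
Because $(F_p-\ln H)^+\le e^{F_p}/H$, removing the truncation changes this quantity by at most $(1-p+pe^{tt'})/H$.

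\subsection{Proof of Lemma~\ref{lem:margin}}

For large $m$, the hypotheses and Lemma~\ref{lem:d} imply
\[
p\ge\frac{1-\epsilon}2,\qquad a\ge-C,\qquad\frac{\mu^2}{\sqrt{2n}}\le C,\qquad v\,\Psi(v-\mu)\le C .
\]
The last bound gives $\Psi(v-\mu)\le C/\sqrt m$, and hence $v-\mu\ge\frac12\sqrt{\ln m}$. Put $\xi=(\ln m)/m$ and $\zeta=\tau Q(a)$, so that $\eta=c_0/m+c_0\zeta/\sqrt{\ln m}$.

First we decrease $\mu$ by $\tau$. Since $\tau/\mu\ge\xi/c_0$, Lemma~\ref{lem:d} shows that the first term of $\Delta_n$ is multiplied by at most $(1-\tau/\mu)^{4p}\le1-c\xi$. For $z\ge0$ we have $\Psi(z)/Q(z)=\E[G-z\mid G>z]\le1$, and thus $\Psi(z+\tau)\le e^{-\tau}\Psi(z)$. As $\tau\ge\xi$, it follows that
\begin{equation}\label{eq:shrink}
\Delta_n(p,\mu-\tau,v)\le(1-c\xi)(\delta+\eta).
\end{equation}

Next, let $p'=(1-\epsilon+\eta)/\Phi(a+\tau)$. The ratio $\phi/Q$ is bounded away from zero on $[-C,\infty)$, so $\Phi(a+\tau)\ge\Phi(a)+c\zeta$. Therefore
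\[
p'\le p\,\frac{1-\epsilon+\eta}{1-\epsilon-\eta}\cdot\frac1{1+c\zeta},
\]
and, with a smaller $c$,
\begin{equation}\label{eq:pprime}
p'\le(1-c\zeta)p+C/m .
\end{equation}
If $Q(a)>\epsilon/2$, then $\zeta\ge\epsilon\tau/2$ and \eqref{eq:pprime} gives $p'\le p$. Otherwise $p'\le(1-\epsilon+\eta)/(1-\epsilon/2)$. In both cases $p'\le1$.

On $[0,1]$, the function $\Delta_n(\cdot,\mu-\tau,v)$ is convex, nondecreasing and $C$-Lipschitz, and it vanishes at $0$. By \eqref{eq:shrink} and \eqref{eq:pprime},
\[
\Delta_n(p',\mu-\tau,v)\le(1-c\zeta)(1-c\xi)(\delta+\eta)+C/m .
\]
The right side is at most $\delta-\eta$ for large $m$, because $\eta+1/m\le C(\xi+\zeta)/\sqrt{\ln m}$.

\subsection{Proof of Lemma~\ref{lem:extremal}}

By continuity in $\mu$, we may assume that $\P[\rho X+Z\in\cB]>\Phi(\rho\mu-b)$.

\emph{Reduction to one dimension.} The function $\ln\lambda_\nu$ is finite, since $\lambda_x(y)\le e^{\|y\|^2/2}$. It is convex by H\"older's inequality. Following~\cite{ehrhard,gmrs}, define
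\[
\psi(g)=\min\big\{u:\gamma(\ln\lambda_\nu\le u)\ge\Phi(g)\big\},\qquad g\in\R .
\]
Then $\psi$ is nondecreasing, and $\psi(G)$ has the law of $\ln\lambda_\nu(Z)$. The sets $\cB_i=\{\ln\lambda_\nu\le\psi(g_i)\}$ are convex, and $\ln\lambda_\nu\le s\psi(g_1)+(1-s)\psi(g_2)$ on $s\cB_1+(1-s)\cB_2$. Theorem~\ref{thm:ehrhard} therefore shows that $\psi$ is convex.

The function $q=e^{\psi}\phi$ is a probability density; let $U$ have this density. For every measurable $F\ge0$,
\[
\E F\big(\ln\lambda_\nu(X+Z)\big)=\E\big[\lambda_\nu(Z)F(\ln\lambda_\nu(Z))\big]=\E\big[e^{\psi(G)}F(\psi(G))\big]=\E F(\psi(U)).
\]
Thus $\psi(U)$ has the law of $\ln\lambda_\nu(X+Z)$.

\emph{The receiver.} In the notation of Theorem~\ref{thm:borell}, let $\chi(u)=\P[\tilde G\ge b\mid G=u]$. This is the distribution function of a normal law with mean $b/\rho$ and variance $\rho^{-2}-1$, which is a point mass when $\rho=1$. The vector $\rho X+Z$ has the law of $\rho(X+Z)+\sqrt{1-\rho^2}Z''$. Applying Theorem~\ref{thm:borell} to the level sets of $\lambda_\nu$, we get
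\begin{align*}
\P[\rho X+Z\in\cB]&=\int_0^\infty\P[\lambda_\nu(Z)>s,\ \tilde Z\in\cB]\,\dd s\\
&\le\int_0^\infty\P[e^{\psi(G)}>s,\ \tilde G\ge b]\,\dd s=\E\chi(U).
\end{align*}
On the other hand, $\E\chi(\mu+G)=\Phi(\rho\mu-b)$. Hence the function $\Xi(u)=\P[U>u]-Q(u-\mu)$ satisfies
\begin{equation}\label{eq:positive}
\int\Xi\,\dd\chi=\E\chi(U)-\E\chi(\mu+G)>0 .
\end{equation}

\emph{A single crossing.} We use a sign-change argument in the style of~\cite{kn}. The derivative $\Xi'(u)=\phi(u-\mu)-q(u)$ is positive exactly where the convex function $\psi(u)-\mu u+\mu^2/2$ is negative, which is an interval. Also, $\Xi$ vanishes at $\pm\infty$. So there is $u_*\in[-\infty,\infty]$ such that $\Xi\le0$ on $(-\infty,u_*)$ and $\Xi\ge0$ on $(u_*,\infty)$. By \eqref{eq:positive}, $u_*<\infty$.

We claim that $\int_v^\infty\Xi\ge0$. This is clear if $u_*\le v$. That case includes $\rho=1$, since \eqref{eq:positive} then reads $\Xi(b)>0$ and gives $u_*\le b\le v$. Suppose now that $\rho<1$ and $u_*>v$. Since $v\ge b/\rho$, the density $\chi'$ is positive and decreasing on $[v,\infty)$. Therefore
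\[
0<\int_{\R}\Xi\chi'\le\int_v^\infty\Xi\chi'\le\chi'(u_*)\int_v^\infty\Xi ,
\]
which proves the claim. Equivalently,
\begin{equation}\label{eq:stoploss}
\E(U-v)^+\ge\E(\mu+G-v)^+=\Psi(v-\mu).
\end{equation}

\emph{Return to the likelihood ratio.} The inequality $w^+\le e^w$ gives, for every $u$,
\[
v(u-v)^+\le(\psi(u)-\theta)^++e^{v(u-v)+\theta-\psi(u)} .
\]
Integrate against $q=e^\psi\phi$. The last term contributes $e^{\theta-v^2}\E e^{vG}=e^{\theta-v^2/2}$. Together with \eqref{eq:stoploss}, this proves the lemma.

\subsection{Proof of Lemma~\ref{lem:random}}

Let $X,X'$ be independent random codewords, and let $V=X+Z$, $\bar\lambda(y)=\E\lambda_X(y)$ and $t=\mu^2/\sqrt{2n}$. Denote by $\bar D$ the average divergence to be bounded. As is standard in resolvability proofs~\cite{hayashi}, we apply Jensen's inequality to the codewords that are not sent. We then use $\bar\lambda+u\le(\bar\lambda+1/m)\max\{1,mu\}$ and $\E[1/\bar\lambda(V)]=1$:
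\begin{equation}\label{eq:resolv}
\bar D\le\E\ln\Big(\bar\lambda(V)+\frac{\lambda_X(V)}{MK}\Big)\le D(\bar\lambda\gamma\|\gamma)+\frac1m+\E\Big(\ln\lambda_X(V)-\frac{v^2}2\Big)^+ .
\end{equation}
The zero word contributes nothing to the last term. For a nonzero word, $\ln\lambda_X(V)$ has the law of $\mu^2/2+\mu G$. Since $v\ge\mu$, the last term equals
\[
p\,\mu\,\Psi\Big(\frac{v^2-\mu^2}{2\mu}\Big)\le p\,v\,\Psi(v-\mu).
\]

For the first term of \eqref{eq:resolv}, write
\[
D(\bar\lambda\gamma\|\gamma)=D(\bar\lambda\gamma\|h_{p,t}\gamma)+\E\ln h_{p,t}(V).
\]
By Lemma~\ref{lem:energy} with $H=\infty$ and by \eqref{eq:df}, we have $\E\ln h_{p,t}(V)\le d(p,t)+Cn^{-1/2}$. Let $P=\mu^2/n$. By convexity, $D(\bar\lambda\gamma\|h_{p,t}\gamma)$ is at most $n$ times the divergence of $\frac12\cN(\sqrt P,1)+\frac12\cN(-\sqrt P,1)$ from $\cN(0,1+P)$. This one-letter divergence equals
\[
\tfrac12\ln(1+P)-P+\E\ln\cosh(P+\sqrt P\,G).
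\]
It is at most $CP^3$, by the inequality $\ln\cosh u\le u^2/2-u^4/12+u^6/45$ used in~\cite{blb}. As $nP^3\le Cn^{-1/2}$, the first bound of the lemma follows.

For the second bound we argue as in~\cite[Lemma 1]{tb}. If the transmitted word is nonzero, then $\ln\lambda_{\rho X}(Y)$ has the law of $\rho^2\mu^2/2+\rho\mu G$. So the probability that the transmitted word passes the threshold is $p\,\Phi\big(\rho\mu/2-(m+\ln m)/(\rho\mu)\big)$. For a competing word,
\[
\E\lambda_{\rho X'}(Y)=\E e^{\rho^2\langle X,X'\rangle}\le\cosh^n(\mu^2/n)\le e^{t^2}.
\]
By Markov's inequality and the union bound, some competing word passes the threshold with probability at most $e^{t^2}/m$.

\subsection{Proofs of the corollaries}

Consider any sequence of codes with $m\to\infty$. Put $m'=m-5\ln m$, $v=\sqrt{2(\ell+4\ln m)}$ and $t^*=\sqrt2\Lambda$. Proposition~\ref{prop:converse} provides $p$ and $\mu$ such that, with $a=\rho\mu-\sqrt{2m'}$, $z=v-\mu$ and $t=\mu^2/\sqrt{2n}$,
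\begin{equation}\label{eq:cons}
p\Phi(a)\ge1-\epsilon,\qquad d(p,t)+p\,v\,\Psi(z)\le\delta .
\end{equation}
It follows that $p\ge1-\epsilon$, $a\ge-C$ and $t\le t^*$. Also $\Psi(z)\le C/\sqrt m$, which forces $z\ge\sqrt{\ln m}-o(1)$. Hence
\begin{equation}\label{eq:cons2}
\sqrt{2\ell}\ge\frac{\sqrt{2m}+a}{\rho}+\sqrt{\ln m}-o(1),\qquad t^*\ge t\ge(1-o(1))\frac{\sqrt2\,m}{\rho^2\sqrt n}.
\end{equation}

\emph{Corollary~\ref{cor:key}.} Since $r<\Lambda$, we have $p_r>1-\epsilon$. By \eqref{eq:cons}, \eqref{eq:cons2} and the continuity and monotonicity of $d$, we have $\limsup p\le p_r$. Thus $\liminf a\ge\Phi^{-1}((1-\epsilon)/p_r)$. Squaring the first inequality of \eqref{eq:cons2} gives the lower bound in \eqref{eq:key}.

For the upper bound, fix $p\in(1-\epsilon,p_r)$, and set
\[
a=\Phi^{-1}\Big(\frac{1-\epsilon}p\Big),\qquad\mu=\frac{\sqrt{2(m+5\ln m)}+a}{\rho}.
\]
Let $K$ be the smallest integer for which $v=\sqrt{2(\ell-\ln m)}\ge\mu+\sqrt{\ln m}$. Then $v\Psi(v-\mu)=O(1/\ln m)$, so $\Delta_n(p,\mu,v)\to d(p,\sqrt2\,r)<\delta$. Proposition~\ref{prop:achievability} applies, and $\ln K$ equals the right side of \eqref{eq:key} with $p$ in place of $p_r$. It remains to let $p\uparrow p_r$.

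\emph{Corollary~\ref{cor:capacity}.} By \eqref{eq:cons2}, every sequence of codes with $m\to\infty$ satisfies
\[
m\le(1+o(1))\rho^2\Lambda\sqrt n,\qquad k\ge(\rho^{-2}-1)m+(1-o(1))\rho^{-1}\sqrt{2m\ln m}.
\]
This gives the upper bounds and the statement on bounded keys. For the lower bounds, fix $\xi\in(0,1)$ and choose $M$ so that $m$ is asymptotic to $1-\xi$ times the stated minimum. Every subsequence has a further subsequence along which $m/(\rho^2\sqrt n)$ converges to some $r<\Lambda$. Along it, \eqref{eq:key} gives $\ln K^*(n,M)\le k_n$ eventually. Hence this inequality holds for all large $n$, and we let $\xi\downarrow0$.

\emph{Corollary~\ref{cor:gap}.} Note that $\kappa/\sqrt\Lambda=\alpha+\sqrt{1+\alpha^2}$. Whenever $m\sim\Lambda\sqrt n$ and $K=K_n$,
\begin{equation}\label{eq:width}
\sqrt{2\ell}-\sqrt{2m}\sim\big(\alpha+\sqrt{1+\alpha^2}\big)\sqrt{\ln m},\qquad\ln m\sim\tfrac12\ln n .
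\end{equation}
By Corollary~\ref{cor:capacity}, this applies to optimal codes. For them, $a+z=\sqrt{2\ell}-\sqrt{2m}+o(1)$. So either $a\le\alpha\sqrt{\ln m}$ or $z\le(\sqrt{1+\alpha^2}+o(1))\sqrt{\ln m}$, and in both cases
\[
Q(a)+v\Psi(z)\ge n^{-\alpha^2/4-o(1)} .
\]
By Lemma~\ref{lem:d} and \eqref{eq:cons},
\[
d(1-\epsilon,t)\le\Phi(a)\,d(p,t)\le\delta-\delta Q(a)-(1-\epsilon)v\Psi(z),
\]
and therefore $t^*-t\ge c\,(Q(a)+v\Psi(z))$. Since $t\sqrt{n/2}=\mu^2/2\ge m'+a\sqrt{2m'}$, we obtain
\[
\Lambda\sqrt n-m'\ge c\sqrt n\,\big(Q(a)+v\Psi(z)\big)+a\sqrt{2m'} .
\]
If $a\le1$, the right side is at least $c\sqrt n$, because $a\ge-C$. If $a>1$, it is at least $\max\{n^{1/2-\alpha^2/4-o(1)},\,cn^{1/4}\}$. As $m-m'=O(\ln n)$, this proves the lower bound on the gap.

For the upper bound, let $\alpha_1=\min\{\alpha,1\}$, fix $0<\xi<\alpha_1^2/4$, and take
\[
M=\big\lfloor\exp\big(\Lambda\sqrt n-n^{1/2-\alpha_1^2/4+\xi}\big)\big\rfloor .
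\]
Choose $a=\alpha_1\sqrt{\ln m}$, $p=(1-\epsilon)/\Phi(a)$, $\mu=\sqrt{2(m+5\ln m)}+a$ and $v=\sqrt{2(\ell-\ln m)}$. Then, using \eqref{eq:width} for the last estimate,
\[
t^*-\frac{\mu^2}{\sqrt{2n}}\sim\sqrt2\,n^{-\alpha_1^2/4+\xi},\qquad p-(1-\epsilon)=n^{-\alpha_1^2/4+o(1)},\qquad v\Psi(v-\mu)\le n^{-\alpha^2/4+o(1)} .
\]
The derivative bounds of Lemma~\ref{lem:d} give
\[
\Delta_n(p,\mu,v)\le\delta-c\,n^{-\alpha_1^2/4+\xi}+n^{-\alpha_1^2/4+o(1)}\le\delta
\]
for large $n$. Proposition~\ref{prop:achievability} applies, and letting $\xi\downarrow0$ completes the proof.

\end{document}
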